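# A 3/2 Rule for Unique Bispectrum Inversion of Time-Limited Signals at Prime Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal of duration $S$ is determined up to a shift by its $N$-point bispectrum once $N\ge 2S-1$, because its triple correlation is then free of aliasing. We show that about half of this zero padding is unnecessary. For prime $N\ge5$, the bispectrum distinguishes all complex signals of duration at most $S$ from one another, up to shifts, if and only if $S<2N/3$. Nothing is assumed about their Fourier transforms. No length $N\ge4$ permits $S>2N/3$, and even lengths permit only $S\le N/2$. The shortest usable length is therefore $(3/2+o(1))S$. For the spectrum of order $r$, with $N$ prime and $3\le r<N$, the exact condition is $S<(1-1/r)N$. For prime $N\ge5$, the bispectrum also distinguishes all signals with fewer than $N/2$ nonzero samples in arbitrary positions. In these prime-length cases, the inversion is Lipschitz stable at fixed signal energy, with a non-explicit constant.

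## 1. Introduction

Shift-invariant statistics are used in optical imaging, time-series analysis and multireference alignment to recover a signal whose position is unknown [2, 4]. The power spectrum discards the Fourier phase, while the next statistic retains much of it. For $\boldsymbol x\in\mathbb C^N$ with discrete Fourier transform (DFT) $\boldsymbol y$, the *spectrum of order $r$* is

$$\boldsymbol B_r(\boldsymbol x)[k_1,\dots,k_{r-1}]=\boldsymbol y[k_1]\cdots\boldsymbol y[k_{r-1}]\,\overline{\boldsymbol y}[k_1+\dots+k_{r-1}].$$

The case $r=3$ is the *bispectrum function* (BF).

Pinilla, Mishra and Sadler [1] studied the recovery of signals of duration $S$ from the third-order cumulant, whose DFT is $\boldsymbol B_3$ up to normalization and relabeling. Their Corollary 1 asserts that $3S$ measurements determine almost all such signals when $S\le N/2$. We examine this last hypothesis. If the whole BF is available, how much zero padding is needed to determine *every* signal?

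Classical studies show that the aperiodic triple correlation determines a finitely supported signal [2, 3]. This settles $N\ge2S-1$. At shorter lengths, different lags are added together. Recursive inversion remains possible if the DFT has no zeros [4], but the DFT of a signal of duration $S$ can have $S-1$ zeros. For rational-valued signals, arithmetic restricts these zeros, and low orders suffice [5, 6]. For unrestricted real signals of prime length $N$, invariants of order $N$ are needed (see [6, Remark 4.3]).

More recent works on sparse signals treat generic signals or special supports [7]. The closest worst-case guarantee we know is that of Adler and Konheim [8], recently refined in [9]. Together with Tao's uncertainty principle [10] and the Cauchy–Davenport theorem, it shows that a real signal of prime length with $g$ zeros is determined, among all real signals, by its correlations of orders up to $3\lceil (N-1)/g\rceil$. This does not reach the bispectrum. To our knowledge, no guarantee for all time-limited signals was known with $N<2S-1$.

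In this paper, we find the exact threshold at prime lengths. For $3\le r<N$, the spectrum of order $r$ alone distinguishes all signals with $g$ consecutive zeros precisely when $rg>N$. If the zeros are in arbitrary, unknown positions, $(r-1)g>N$ suffices. Composite lengths cannot improve the ratio $1/r$, and they can be much worse.

We work modulo the prime $N$, as in the proofs of Chebotarëv's theorem in [10, 11]. We also borrow the coefficient argument of the polynomial method [12] and the Wronskian degree count of Padé approximation. The main new step differentiates the correlation identity in two directions, which reduces it to a condition in one variable. Our counterexamples use the absence of frequency aliasing behind Orszag's rule [13].

Throughout, indices are cyclic, and boldface denotes signals and arrays. We write $s=z-1$ and $\theta=z\,d/dz=(1+s)\,d/ds$. The lowest exponent of $s$ in a Laurent series $h$ is $\operatorname{ord}h$. The *span* of a Laurent polynomial in $z$ is its highest exponent minus its lowest. A nonzero Laurent polynomial has order at most its span.

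## 2. Problem Formulation

For $r\ge3$, the map $\boldsymbol B_r$ is unchanged by the following *trivial ambiguities* and their compositions:

1. a cyclic shift $\boldsymbol x[t]\mapsto\boldsymbol x[t-c]$;
2. multiplication by a scalar $\mu$ with $\mu^{r-2}=1$.

For the BF, only the shifts remain.

**Definition 1 (Time-limitedness and sparsity).** A signal in $\mathbb C^N$ is *$S$-time-limited* if it vanishes outside some $S$ cyclically consecutive positions. It is *$S$-sparse* if it vanishes outside some $S$ positions.

**Definition 2 (Separation).** The map $\boldsymbol B_r$ *separates* a class of signals if any two members of the class with the same $\boldsymbol B_r$ differ by a trivial ambiguity.

**Proposition 1.** *Let $N$ be prime and $3\le r<N$. Then $\boldsymbol B_r$ separates*

*(a) the $S$-time-limited signals, if $S<\left(1-\frac1r\right)N$;*

*(b) the $S$-sparse signals, if $S<\left(1-\frac1{r-1}\right)N$.*

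For the BF, these conditions read $S<2N/3$ and $S<N/2$.

*Proof.* Put $p=N$ and $g=p-S$. Then $rg\ge p+1$ in both cases, and $(r-1)g\ge p+1$ in case (b). A *window* is a set of $S$ positions, required to be consecutive in case (a). For $r$ signals over a commutative ring, define

$$\boldsymbol C(\boldsymbol x_1,\dots,\boldsymbol x_r)[n_1,\dots,n_{r-1}]=\sum_t\boldsymbol x_r[t]\prod_{i<r}\boldsymbol x_i[t+n_i].$$

The DFT of $\boldsymbol C(\boldsymbol x,\dots,\boldsymbol x,\overline{\boldsymbol x})$ is $\boldsymbol B_r(\boldsymbol x)$.

We prove a uniqueness statement (U) and its linearization (T). In both, $\Omega,\Omega'$ are windows, the $\boldsymbol x_i$ are nonzero, and $\lambda$ is a scalar.

**(U)** *Let the $\boldsymbol x_i$ be supported in $\Omega$, and let the $\boldsymbol x_i'$ be nonzero and supported in $\Omega'$. If*
$$\boldsymbol C(\boldsymbol x'_1,\dots,\boldsymbol x'_r)=\lambda\,\boldsymbol C(\boldsymbol x_1,\dots,\boldsymbol x_r),$$
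*then $\boldsymbol x_i'[t]=\lambda_i\boldsymbol x_i[t-c]$ for some scalars $\lambda_i$ and a common integer $c$.*

**(T)** *Let the $\boldsymbol x_i$ be supported in $\Omega\cap\Omega'$, and let the $\boldsymbol w_i$ be supported in $\Omega\cup\Omega'$. If*
$$\sum_i\boldsymbol C(\boldsymbol x_1,\dots,\boldsymbol x_{i-1},\boldsymbol w_i,\boldsymbol x_{i+1},\dots,\boldsymbol x_r)=\lambda\,\boldsymbol C(\boldsymbol x_1,\dots,\boldsymbol x_r),$$
*then $\boldsymbol w_i=\lambda_i\boldsymbol x_i$ for some scalars $\lambda_i$.*

Steps 0–6 prove both statements over any field $F$ of characteristic $p$. Step 7 transfers them to $\mathbb C$.

**Step 0: Two descriptions of a signal.** A nonzero $\boldsymbol x\in F^p$ has a generating polynomial $X(z)=\sum_{t=0}^{p-1}\boldsymbol x[t]z^t$. Polynomials congruent modulo $z^p-1=s^p$ describe the same signal. The signal also has an interpolating polynomial $x(t)$ on $\mathbb F_p$, of degree $D<p$.

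Multiplying $X$ by $s$ replaces $x(t)$ with $x(t-1)-x(t)$. This lowers a positive degree by exactly one and annihilates constants. Hence $\operatorname{ord}X=p-1-D$.

Let $D_i$ be the degree of $x_i(t)$ and $m_i=\operatorname{ord}X_i$. Each $x_i(t)$ has at least $g$ roots, so $d_i:=D_i-g\ge0$ and $m_i\le p-2$. Moreover,

$$e:=\sum_iD_i-(p-1)\ \ge\ 2+\sum_i d_i.\tag{1}$$

We will use the truncated power and logarithm

$$E_c=\sum_{k=0}^{p-1}\binom ck s^k,\qquad \ell=\sum_{k=1}^{p-1}\frac{(-1)^{k-1}}k s^k .$$

They satisfy $\theta E_c\equiv cE_c$ and $\theta\ell\equiv1$ modulo $s^{p-1}$. Multiplication by $E_c$ replaces $x(t)$ with $x(t-c)$. Indeed, this holds for $c\in\mathbb F_p$, and both sides are polynomials in $c$ of degree less than $p$. Differentiating at $c=0$ shows that multiplication by $\ell$ replaces $x(t)$ with $-\dot x(t)$, where the dot denotes the derivative.

**Step 1: The correlation does not vanish.** Let $\Lambda=F[[s_1,\dots,s_{r-1}]]$ and $z_i=1+s_i$, with $s_r$ defined by $z_1\cdots z_r=1$. Let $\mathcal I=(s_1^p,\dots,s_{r-1}^p)$. Modulo $\mathcal I$, the product

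$$\Pi=X_1(z_1)\cdots X_r(z_r)$$

is the generating polynomial of $\boldsymbol C(\boldsymbol x_1,\dots,\boldsymbol x_r)$. It equals a unit times $\prod_i s_i^{m_i}$. We claim that

$$\prod_{i=1}^r s_i^{a_i}\notin\mathcal I\quad\text{if }\ 0\le a_i\le p-1\ \text{ and }\ \sum_ia_i\le(r-1)(p-1)=e+\sum_im_i.\tag{2}$$

To see this, choose $0\le k_i\le p-1-a_i$ for $i<r$ with $\sum_{i<r} k_i=a_r$. The linear part of $s_r$ is $-(s_1+\dots+s_{r-1})$. Thus the product in (2) contains $\prod_{i<r}s_i^{a_i+k_i}$ with coefficient $\pm a_r!/\prod k_i!\ne0$. All exponents of this monomial are less than $p$, which proves (2). In particular, $\boldsymbol C(\boldsymbol x_1,\dots,\boldsymbol x_r)\neq0$, and $\lambda\ne0$ in (U).

**Step 2: The first differentiation.** For $i\ne j$, let $\partial_{ij}$ be the derivation of $\Lambda$ with $\partial_{ij}z_i=z_i$, $\partial_{ij}z_j=-z_j$, and $\partial_{ij}z_k=0$ for the other indices. This is consistent with $z_1\cdots z_r=1$. It preserves $\mathcal I$, because $p$-th powers have derivative zero.

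Define

$$U_i=\frac{X_i'}{X_i},\quad h_i=\frac{\theta U_i}{U_i}\quad\text{in (U)};\qquad U_i=\frac{W_i}{X_i},\quad h_i=\theta U_i\quad\text{in (T)}.$$

Here $X_i'$ and $W_i$ are the generating polynomials of $\boldsymbol x_i'$ and $\boldsymbol w_i$. In (U), $\operatorname{ord}h_i\ge-1$. In (T), $\operatorname{ord}h_i\ge-m_i-1$. So $\operatorname{ord}h_i>-p$ in both cases. In expressions with several variables, $U_i$ and $h_i$ are evaluated at $z_i$.

Put $\delta=s_is_j\partial_{ij}$. Then $\delta\Pi=\alpha\Pi$ with $\alpha\in\Lambda$, since a logarithmic derivative has at most a simple pole. In (U), likewise $\delta\Pi'=\alpha'\Pi'$ for $\Pi'=\prod_k X_k'(z_k)$.

In (U), apply $\delta-\alpha'$ to $\Pi'-\lambda\Pi\in\mathcal I$ and divide by $\lambda$. In (T), apply $\delta-\alpha$ to $\Pi\,(\sum_kU_k-\lambda)\in\mathcal I$. Both give

$$\Pi\,s_is_j\,(h_i-h_j)\in\mathcal I\qquad(i\ne j).\tag{3}$$

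**Step 3: The second differentiation.** Fix distinct $i,j,k$, which is possible because $r\ge3$. The derivation $s_is_k\partial_{ik}$ annihilates $h_j$ and maps $\Pi s_is_j$ to a $\Lambda$-multiple of itself. Applying it to (3) and subtracting that multiple of (3), we obtain

$$\Pi\,s_js_k\cdot s_i^2\,\theta h_i\in\mathcal I .$$

If $\theta h_i\ne0$, the left side is a unit times a monomial in $s_1,\dots,s_r$. Its exponents are nonnegative, because these elements are pairwise non-associate primes of $\Lambda$. Thus (2) forces

$$\operatorname{ord}(s^2\theta h_i)\ge\min(e-1,\,D_i+1).$$

It follows that the coefficient of $s^a$ in $h_i$ vanishes for every $a\neq0$ with $-p<a<\min(e-2,D_i)$, since such an $a$ is nonzero in $F$. In particular, $h_i$ has no pole at $s=0$.

The constant terms of the $h_i$ agree. Otherwise some $h_i-h_j$ would be a unit, and (3) would contradict (2). Call the common value $c$. Then

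$$\operatorname{ord}(h_i-c)\ge\nu_i:=\max\{1,\min(e-2,D_i)\}.\tag{4}$$

In (U), the absence of a pole gives $\operatorname{ord}X_i'\equiv m_i \pmod p$. Hence $\operatorname{ord}X_i'=m_i$, and $U_i$ is a unit. By (4) and $\nu_i\le p-1$, the derivative of $U_i/E_c$ has order at least $\nu_i$. In (T), the same holds for the derivative of $U_i-c\ell$, a series of order greater than $-p$. Integrating coefficient by coefficient gives scalars $\lambda_i$, nonzero in (U), such that

$$\begin{aligned}\operatorname{ord}(X_i'-\lambda_iE_cX_i)&>m_i+\nu_i&&\text{in (U)},\\ \operatorname{ord}\big(W_i-(\lambda_i+c\ell)X_i\big)&>m_i+\nu_i&&\text{in (T)}.\end{aligned}\tag{5}$$

In (U), this says that the signals approximately differ by a shift $c\in F$. It remains to make the approximation exact and the shift an integer.

**Step 4: Large degrees reveal a fractional shift.** Suppose $\sum_iD_i\ge2p-1$, and let $\gamma,\rho$ lie in a commutative $F$-algebra. We claim that

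$$\boldsymbol C\big(x_1(\cdot-\gamma),\dots,x_r(\cdot-\gamma)\big)=\rho\,\boldsymbol C(\boldsymbol x_1,\dots,\boldsymbol x_r)\quad\Longrightarrow\quad\gamma^p=\gamma.\tag{6}$$

Taking a finite difference of the $i$-th signal multiplies both generating polynomials by $s_i$, so it preserves the identity. After any such differences, the entry at lag zero reads

$$\sum_{t\in\mathbb F_p}f(t-\gamma)=\rho\sum_{t\in\mathbb F_p}f(t),$$

where $f$ is the product of the differenced polynomials. We can give $f$ any degree from $0$ to $\sum_iD_i$.

The sum $\sum_t t^a$ equals $-1$ if $a$ is a positive multiple of $p-1$, and is zero otherwise. Also, $\binom a{p-1}\equiv0\pmod p$ for $p\le a\le2p-2$, whereas $\binom{2p-1}{p-1}\equiv1$. The binomial theorem therefore gives

$$\sum_{t\in\mathbb F_p}\big((t-\gamma)^a-t^a\big)=\begin{cases}0,&0\le a\le2p-2,\\ \gamma^p-\gamma,&a=2p-1.\end{cases}$$

The choice $\deg f=p-1$ has $\sum_tf(t)\ne0$ and yields $\rho=1$. The choice $\deg f=2p-1$ then proves (6).

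**Step 5: Sparse signals, or all degrees large.** Suppose that we are in case (b), or that $D_i\ge2g$ for all $i$. Either assumption gives $\sum_{j\ne i}D_j\ge p+1$. Hence $\nu_i=D_i$, and the orders in (5) are at least $p$. By Step 0,

$$x_i'(t)=\lambda_ix_i(t-c)\quad\text{in (U)},\qquad w_i(t)=\lambda_ix_i(t)-c\,\dot x_i(t)\quad\text{in (T)}.$$

In (U), suppose $c\notin\mathbb F_p$. Each $x_i(t)$ has $g$ roots in $\mathbb F_p$ and another $g$ in $\mathbb F_p-c$. Thus $\sum_iD_i\ge2rg>2p$. Now (6) gives $c^p=c$, a contradiction.

In (T), suppose $c\ne0$. Each $x_i(t)$ vanishes outside $\Omega\cap\Omega'$ and has double roots outside $\Omega\cup\Omega'$. Thus

$$D_i\ge(p-|\Omega\cap\Omega'|)+(p-|\Omega\cup\Omega'|)=2g.$$

Over $F[\varepsilon]/(\varepsilon^2)$, we have $x_i(t-c\varepsilon)=x_i(t)+\varepsilon\,(w_i(t)-\lambda_ix_i(t))$. So (6) applies with $\gamma=c\varepsilon$ and $\rho=1+\varepsilon(\lambda-\sum_i\lambda_i)$. It gives $c\varepsilon=(c\varepsilon)^p=0$, again a contradiction.

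**Step 6: Time-limited signals with a small degree.** It remains to treat case (a) with $d:=\min_id_i<g$. Put $L=S-1$, so that $m_i=L-d_i$, and choose $j$ with $d_j=d$. From (1) and (4),

$$\nu_j\ge2d+1,\qquad m_i+\nu_i\ge L+d\quad\text{for all }i.\tag{7}$$

The first inequality is immediate if $d=0$. Otherwise it follows from $e-2\ge3d$ and $D_j=g+d>2d$. The second holds because $e-2$ and $D_i$ are both at least $d_i+d$.

Shifting all $r$ signals together preserves $\boldsymbol C$, so we may position the windows before applying Steps 2 and 3.

*Proof of (U).* Take $\Omega=\Omega'=[0,L]$. The polynomial

$$X_jX_j'(h_j-c)=X_j\,\theta X_j'-X_j'\,\theta X_j-cX_jX_j'$$

has degree at most $2L$. By (7), its order is at least $2(L-d)+2d+1=2L+1$. It is therefore zero, and $dU_j/U_j=c\,dz/z$.

Taking residues, the multiplicity of $U_j$ at each nonzero point of the algebraic closure of $F$ is divisible by $p$. Its absolute value is at most $L<p$, so it is zero. Hence $U_j$ is a constant times $z^k$, where the integer $k$ equals $c$ in $F$. Moreover $|k|\le d$, since canceling $s^{m_j}$ writes $U_j$ as a ratio of polynomials of degree at most $d$.

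Now $E_c\equiv z^k\pmod{s^p}$. By (5) and (7), each $X_i'-\lambda_iz^kX_i$ has order greater than $L+d$. Its span is at most $L+d$, so it vanishes.

*Proof of (T).* The complements of $\Omega$ and $\Omega'$ are intervals of length $g$. They intersect, because $x_j(t)$ has at most $g+d<2g$ roots. After a shift and possibly an exchange of the windows, they are $[-g,-1]$ and $[b-g,b-1]$ with $0\le b<g$. Counting roots again gives $b\le d$. Thus each $X_i$ has exponents in $[b,L]$, and each $W_i$ has exponents in $[0,L+b]$.

The polynomial

$$X_j^2(h_j-c)=X_j\,\theta W_j-W_j\,\theta X_j-cX_j^2$$

has exponents in $[b,2L+b]$ and order at least $2L+1$. It is therefore zero, so $dU_j/dz=c/z$. The derivative of a Laurent series at $z=0$ has no $z^{-1}$ term, which forces $c=0$. By (5) and (7), each $W_i-\lambda_iX_i$ now has order greater than $L+d$. Its degree is at most $L+d$, so it vanishes.

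**Step 7: Return to the complex numbers.** By [14, Theorem 10.2], the field $\mathbb C$ has a valuation ring $\mathcal O$ whose maximal ideal $\mathfrak m$ contains $p$. Its residue field $F=\mathcal O/\mathfrak m$ has characteristic $p$. Any finite list of complex numbers, not all zero, has a *pivot*: a member $\sigma$ such that dividing the list by $\sigma$ puts it in $\mathcal O$.

Rescale each $\boldsymbol x_i$, together with $\boldsymbol w_i$ in (T), so that it lies in $\mathcal O^p$ and $\boldsymbol x_i[t_i]=1$ for some $t_i$. Its reduction modulo $\mathfrak m$ is nonzero and retains all its zeros. By Step 1, $\boldsymbol C(\boldsymbol x_1,\dots,\boldsymbol x_r)$ has an entry that is a unit of $\mathcal O$. In particular, this correlation is nonzero.

*Proof of (T) over $\mathbb C$.* Replace $\boldsymbol w_i$ with $\boldsymbol w_i-\boldsymbol w_i[t_i]\boldsymbol x_i$, adjusting $\lambda$. Suppose the new $\boldsymbol w_i$ are not all zero. Divide them, and $\lambda$, by a pivot of all their entries. The unit entry of the correlation shows that $\lambda\in\mathcal O$.

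By (T) over $F$, the reduction of $\boldsymbol w_i$ is a multiple of that of $\boldsymbol x_i$. Evaluating at $t_i$ shows that this multiple is zero. But some $\boldsymbol w_i$ has an entry equal to $1$, a contradiction.

*Proof of (U) over $\mathbb C$.* Divide each $\boldsymbol x_i'$ by a pivot as well. Both correlations have unit entries, so $\lambda$ is a unit. By (U) over $F$, we may shift the $\boldsymbol x_i'$ together and rescale them by units to obtain

$$\boldsymbol x_i'\equiv\boldsymbol x_i\pmod{\mathfrak m},\qquad\boldsymbol x_i'[t_i]=1.$$

We adjust $\Omega'$ and $\lambda$ accordingly.

Suppose the differences $\boldsymbol x_i'-\boldsymbol x_i$ are not all zero. Let $\sigma\in\mathfrak m$ be a pivot of their entries, and put $\boldsymbol w_i=(\boldsymbol x_i'-\boldsymbol x_i)/\sigma$. Multilinearity gives

$$\frac{\lambda-1}{\sigma}\,\boldsymbol C(\boldsymbol x_1,\dots,\boldsymbol x_r)=\sum_i\boldsymbol C(\boldsymbol x_1,\dots,\boldsymbol w_i,\dots,\boldsymbol x_r)+\sigma\boldsymbol R,$$

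where $\boldsymbol R$ has entries in $\mathcal O$. Thus $(\lambda-1)/\sigma\in\mathcal O$. Modulo $\mathfrak m$, the $\boldsymbol x_i$ are supported in $\Omega\cap\Omega'$ and the $\boldsymbol w_i$ in $\Omega\cup\Omega'$. Also $\boldsymbol w_i[t_i]=0$. So (T) over $F$ gives the same contradiction as before.

Finally, apply (U) to $(\boldsymbol x,\dots,\boldsymbol x,\overline{\boldsymbol x})$ and $(\boldsymbol x',\dots,\boldsymbol x',\overline{\boldsymbol x}')$. Two nonzero signals in the class with equal $\boldsymbol B_r$ then satisfy $\boldsymbol x'[t]=\mu\,\boldsymbol x[t-c]$. Since $\boldsymbol B_r(\boldsymbol x)\ne0$, we have $\mu^{r-1}\overline\mu=1$, which is equivalent to $\mu^{r-2}=1$. The same nonvanishing distinguishes the zero signal from all others. ∎

The next result shows that part (a) cannot be improved at any length $N>r$. Nonnegativity and knowledge of the lower orders do not help.

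**Proposition 2.** *Let $q$ divide $N$, with $q>r\ge3$, and suppose*
$$S>N-\frac Nq\left\lceil\frac qr\right\rceil .$$
*Then there are two nonnegative $S$-time-limited signals that have the same mean and the same spectra of orders $2,\dots,r$, but do not differ by a trivial ambiguity.*

*Proof.* Put $K=\lceil q/r\rceil-1$, so that $K\ge1$ and $rK<q$. For irrational $\tau\in(0,1)$, let

$$f(t)=\prod_{j=0}^{K-1}\sin\frac{\pi(t-j)}q\,\sin\frac{\pi(t-j-\tau)}q.\tag{8}$$

This is a $q$-periodic trigonometric polynomial of degree exactly $K$. Its $j$-th pair of factors is negative only on $(j,j+\tau)+q\mathbb Z$. The length-$q$ signals $\boldsymbol x[t]=f(t)$ and $\boldsymbol x'[t]=f(t+\tau)$ are therefore nonnegative. Both vanish at $t=0,\dots,K-1$.

Their DFTs are supported in $[-K,K]$, where $\boldsymbol y'[k]=e^{2\pi ik\tau/q}\boldsymbol y[k]$. Since $rK<q$, a signed sum of at most $r$ such frequencies vanishes modulo $q$ only if it vanishes as an integer. The phase factors thus cancel in all spectra of order at most $r$. However, $\boldsymbol y'[K]/\boldsymbol y[K]$ is not a root of unity, so no trivial ambiguity relates the signals.

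Now insert $N/q-1$ zeros between consecutive samples. This repeats each DFT periodically and preserves both conclusions. The resulting signals have $(K+1)N/q-1\ge N-S$ consecutive zeros. ∎

**Corollary 1.** *Let $r\ge3$.*

*(i) For prime $N>r$, $\boldsymbol B_r$ separates the $S$-time-limited signals if and only if $S<(1-1/r)N$.*

*(ii) For even $N$, the BF separates them if and only if $S\le N/2$.*

*(iii) For $S>r$, let $N_r(S)$ be the least length $N\ge S$ at which $\boldsymbol B_r$ separates them. Then $N_r(S)$ is at least $rS/(r-1)$ and at most the first prime exceeding that number. For fixed $r$, therefore, $N_r(S)/S\to r/(r-1)$ as $S\to\infty$.*

*Proof.* Parts (i) and (iii) follow from Proposition 1(a), Proposition 2 with $q=N$, and the prime number theorem.

For (ii), take the signal with entries $1$ at $0$, $-1$ at $N/2$, and zero elsewhere. It is $(N/2+1)$-time-limited and has only odd frequencies. Its BF therefore equals that of the zero signal.

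Sufficiency is the classical alias-free case [2, 3], which we recall. Place both signals in $[0,S-1]$. If $2S-1\le N$, the BF determines the Laurent polynomial $X(z_1)X(z_2)\overline X(1/(z_1z_2))$, where the bar conjugates coefficients. By unique factorization, its factors $z_1-a$ determine the nonzero roots of $X$ with multiplicity. So $X$ is known up to a factor $\mu z^c$, and $\mu^2\overline\mu=1$ forces $\mu=1$. ∎

## 3. Reconstruction Guarantee

The method of [1] minimizes a least-squares misfit of the BF and reports its error in the bispectral domain. We now show that, on the classes of Proposition 1, such a misfit controls the error in the signal itself. Let $\operatorname{dist}(\boldsymbol x,\boldsymbol x')$ be the Euclidean distance minimized over the trivial ambiguities.

**Proposition 3.** *Under the hypotheses of Proposition 1(a) or 1(b), there is a constant $\kappa=\kappa(N,r)>0$ such that all $\boldsymbol x,\boldsymbol x'$ in the corresponding class satisfy*

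$$\|\boldsymbol B_r(\boldsymbol x)-\boldsymbol B_r(\boldsymbol x')\|_F\ \ge\ \kappa\,\max(\|\boldsymbol x\|_2,\|\boldsymbol x'\|_2)^{r-1}\operatorname{dist}(\boldsymbol x,\boldsymbol x').$$

*Proof.* Suppose not. By homogeneity, there are inequivalent pairs $\boldsymbol x^{(n)},\boldsymbol x'^{(n)}$ whose larger norm is $1$ and for which

$$\frac{\|\boldsymbol B_r(\boldsymbol x^{(n)})-\boldsymbol B_r(\boldsymbol x'^{(n)})\|_F}{\operatorname{dist}(\boldsymbol x^{(n)},\boldsymbol x'^{(n)})}\to0.\tag{9}$$

Align each pair so that the denominator is $\|\boldsymbol x'^{(n)}-\boldsymbol x^{(n)}\|_2$. Along a subsequence, the windows $\Omega,\Omega'$ are fixed, both signals converge, and their normalized difference converges to a unit vector $\boldsymbol w$.

The two limits have the same $\boldsymbol B_r$. By Proposition 1 and the continuity of $\operatorname{dist}$, the denominator in (9) tends to zero. So the limits are one unit vector $\boldsymbol x$, supported in $\Omega\cap\Omega'$. The vector $\boldsymbol w$ is supported in $\Omega\cup\Omega'$.

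By (9), the real derivative of $\boldsymbol B_r$ at $\boldsymbol x$ annihilates $\boldsymbol w$. This is the hypothesis of (T) with $\lambda=0$, for the signals $(\boldsymbol x,\dots,\boldsymbol x,\overline{\boldsymbol x})$ and $(\boldsymbol w,\dots,\boldsymbol w,\overline{\boldsymbol w})$. Hence $\boldsymbol w=\mu\boldsymbol x$, and

$$\big((r-1)\mu+\overline\mu\big)\boldsymbol B_r(\boldsymbol x)=0 .$$

Since $r\ge3$ and $\boldsymbol B_r(\boldsymbol x)\ne0$, we get $\mu=0$, contradicting $\|\boldsymbol w\|_2=1$. ∎

For example, suppose we observe $\boldsymbol B_3(\boldsymbol x)+\boldsymbol E$ for a nonzero $\boldsymbol x$ in either class. Any global least-squares minimizer $\hat{\boldsymbol x}$ over that class has $\|\boldsymbol B_3(\hat{\boldsymbol x})-\boldsymbol B_3(\boldsymbol x)\|_F\le2\|\boldsymbol E\|_F$. Consequently,

$$\operatorname{dist}(\hat{\boldsymbol x},\boldsymbol x)\le\frac{2\|\boldsymbol E\|_F}{\kappa\|\boldsymbol x\|_2^2}.$$

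This bound holds even when Fourier coefficients of $\boldsymbol x$ are small or zero.

## 4. Numerical Results

The values below are evaluated from the formulas above and involve no simulation. The table gives the largest duration $S$ for which the BF separates all $S$-time-limited signals.

| Length $N$ | 7 | 11 | 13 | 127 | 128 | 131 |
|---|---|---|---|---|---|---|
| Alias-free guarantee | 4 | 6 | 7 | 64 | 64 | 66 |
| Exact threshold | 4 | 7 | 8 | 84 | 64 | 87 |

At the length $N=128$ used in [1], the condition $S\le N/2$ is sharp for uniqueness of all signals. Shortening the transform by one sample raises the admissible duration from 64 to 84. For duration 64, the shortest usable length is exactly 97, compared with the alias-free length 127. Indeed, Corollary 1(iii) excludes lengths below 96, and Corollary 1(ii) excludes 96.

To see a failure just above the threshold, take $N=q=7$, $K=2$ and $\tau=1/2$ in (8). To four decimals,

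$$\begin{aligned}\boldsymbol x&=(0,\ 0,\ 0.0471,\ 0.4282,\ 0.8564,\ 0.6867,\ 0.1906),\\ \boldsymbol x'&=(0,\ 0,\ 0.1906,\ 0.6867,\ 0.8564,\ 0.4282,\ 0.0471).\end{aligned}$$

The equality of spectra in Proposition 2 holds for every $\tau$, so these signals share their mean, power spectrum and BF. They are an asymmetric pulse of duration 5 and its time reversal, and neither is a shift of the other.

## 5. Summary

For prime $N\ge5$, the BF separates all signals of duration $S$ exactly when $S<2N/3$, and it does so stably. The least zero padding needed is therefore asymptotically $S/2$, half the alias-free amount. For the spectrum of fixed order $r\ge3$, it is asymptotically $S/(r-1)$.

We have not determined the exact threshold at odd composite lengths, where Proposition 2 gives upper bounds such as $4N/7$ for the BF when $7\mid N$. For arbitrary supports at prime length, the BF threshold remains open between about $N/2$ and $2N/3$. Our proof gives neither an explicit stability constant nor an efficient inversion algorithm.
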